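\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\absgap}{absgap}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}

\title{Short Proofs of Spectral Gap Bounds for Non-Reversible Markov Chains
and Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

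\begin{document}
\maketitle

\begin{abstract}
Lamperski recently related the stability of temporal difference learning to
the Dirichlet spectral gap of a non-reversible Markov kernel, and studied when
this gap is positive. We give short, self-contained proofs of his main results,
with the same hypotheses and with equal or better bounds. A triangle inequality
along the stationary chain shows that irreducibility suffices for stability, and
that an absolute spectral gap forces a Dirichlet spectral gap. The spectrum of a
linear Gaussian system is located by one identity for complex exponentials and
the Cayley--Hamilton theorem. Finally, a countdown chain on the non-negative
integers is shown, directly from the definitions, to be $V$-uniformly
geometrically ergodic and to have no spectral gap.
\end{abstract}

\section{Introduction}

For a non-reversible Markov chain, the Dirichlet spectral gap, the absolute
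spectral gap, and geometric ergodicity measure different things. The first is
the one that enters the analysis of average-cost temporal difference learning
\cite{konda,tvr}.

Lamperski \cite{lamperski} established four main results on these notions.
First, irreducibility makes the temporal difference matrix Hurwitz, and the
Dirichlet gap bounds its eigenvalues (Propositions 3.1 and 3.2 there). Second, a
positive absolute gap gives a positive Dirichlet gap (Lemma 4.4). Third, the
spectrum and both gaps of a stable, controllable linear Gaussian system can be
bounded using the system matrices (Proposition 4.2). Fourth, a $V$-uniformly
geometrically ergodic chain can have both gaps equal to zero (Proposition 5.1).
None of these is singled out as the main theorem, so we prove all four. Most of
the work in \cite{lamperski} goes into the last two.

Both of those have close relatives in earlier work. The continuous-time version
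of the Gaussian result is due to Metafune, Pallara and Priola \cite{mpp}. The
shortest route that we know is that of van Neerven \cite{vanneerven}, building
on \cite{cmg}. It uses the Wiener--It\^o decomposition to identify the Markov
operator with a second quantization, and then computes the spectrum on symmetric
Fock space. For the fourth result, Kontoyiannis and Meyn \cite{km} treated the
absolute gap using a chain of H\"aggstr\"om \cite{haggstrom}. Chlebicka,
{\L}atuszy\'nski and Miasojedow \cite[Section 5]{clm} gave a geometrically
ergodic chain on pairs of integers whose additive reversibilization has zero
conductance, which already implies a zero Dirichlet gap. Their argument is much
shorter than the one in \cite{lamperski}, and obtains geometric ergodicity from
the return-time criterion.

Our simplifications are the following. The first two results are derived from
one inequality, Lemma~\ref{lem:path}. It replaces the adjoint kernel, the
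spectral theorem and the comparison lemma of \cite{lamperski}, and it reduces an
exponential loss to a quadratic one. The inequality is the familiar telescoping
step of path comparison arguments \cite{dsc}, and is not new. For Gaussian
systems, we borrow from second quantization only the exponential vectors and
their inner products (see \cite{janson}), which we compute directly. We then
locate the spectrum with an annihilating polynomial. No chaos decomposition,
compactness argument, adjoint, or spectral theory on Fock space is needed. For
the last result, we test against an indicator as in \cite{clm}, but on a chain
with a single integer coordinate. The chain is chosen so that the contraction
idea of Hairer and Mattingly \cite{hm} works without a minorization step, and so
no ergodic theorem is needed. Apart from textbook linear algebra and analysis,
nothing is quoted in the proofs.

Section~\ref{sec:background} fixes definitions and proves the basic inequality.
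Section~\ref{sec:TD} treats temporal difference learning,
Section~\ref{sec:gaps} proves the lower bounds on gaps, and
Section~\ref{sec:noGap} presents the countdown chain.
Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
Random variables are written in bold. For a matrix $M$, we write $M^\top$,
$M^\star$, $\rho(M)$ and $M^{\otimes k}$ for its transpose, conjugate transpose,
spectral radius and $k$th Kronecker power, with $M^{\otimes 0}=1$. The Euclidean
norm and the induced matrix norm are $\|\cdot\|_2$. The symbols $\preceq$ and
$\prec$ refer to the semidefinite order and its strict version. The constant
function $1$ is $\ones$, and $\ones_B$ is the indicator of $B$.

\section{Markov Operators and Dirichlet Forms}
\label{sec:background}

Throughout, $P$ is a Markov kernel on a measurable space $(\cX,\cB)$ and $\mu$
is an invariant probability measure. The complex space $L^2(\mu)$ has inner
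product $\langle f,g\rangle=\int\bar f g\,d\mu$. Its norm and operator norm are
both written $\|\cdot\|$. Set $\mu f=\int f\,d\mu$ and
$\var(f)=\|f-\mu f\|^2$. The operator $Pf(x)=\int P(x,dy)f(y)$ is a contraction.
It preserves the constants and also their orthogonal complement $L^2_0(\mu)$,
which we assume is non-zero.

Let $\bx_0,\bx_1,\ldots$ be the chain started from $\mu$. The \emph{Dirichlet
form} of $P^m$ is
\begin{equation}
\label{eq:dirichlet}
\cE_{P^m}(f,f)=\re\langle f,(I-P^m)f\rangle
=\tfrac12\,\bbE|f(\bx_m)-f(\bx_0)|^2,
\end{equation}
where the second equality comes from expanding the square. The
\emph{(Dirichlet) spectral gap} and the \emph{absolute spectral gap} are
\[
\gap(P)=\inf_{0<\var(f)<\infty}\frac{\cE_P(f,f)}{\var(f)},\qquad
\absgap(P)=1-\sup\{|z|:z\in\spec(P|L^2_0(\mu))\}.
\]
Both are non-negative, and the infimum may be restricted to unit vectors in
$L^2_0(\mu)$.

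We use two textbook facts about a bounded operator $L$. Its spectral radius is
$\lim_N\|L^N\|^{1/N}$. If $z\in\spec(L)$ and $q$ is a polynomial, then
$q(z)\in\spec(q(L))$, and hence
\begin{equation}
\label{eq:mapping}
|q(z)|\le\|q(L)\|.
\end{equation}

\begin{lemma}
\label{lem:path}
For all $f\in L^2(\mu)$ and $m\ge1$, we have
$\cE_{P^m}(f,f)\le m^2\cE_P(f,f)$. Consequently,
$\gap(P)\ge\gap(P^m)/m^2$.
\end{lemma}

\begin{proof}
The difference $f(\bx_m)-f(\bx_0)$ is the sum of the $m$ increments
$f(\bx_j)-f(\bx_{j-1})$. By stationarity, each has $L^2$ norm
$\sqrt{2\cE_P(f,f)}$. Apply the triangle inequality and square.
\end{proof}

As in \cite{douc,lamperski}, $P$ is \emph{irreducible} if it has an accessible
small set. This means that there are a set $C$, an integer $\ell\ge1$ and a
non-zero measure $\nu$ such that $P^\ell(y,\cdot)\ge\nu$ for $y\in C$, and such
that every $x\in\cX$ has $P^j(x,C)>0$ for some $j\ge1$.

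\begin{lemma}
\label{lem:constant}
If $P$ is irreducible and $\cE_P(f,f)=0$, then $f$ is constant $\mu$-almost
everywhere.
\end{lemma}

\begin{proof}
Fix a measurable version of $f$. Lemma~\ref{lem:path} gives $\cE_{P^m}(f,f)=0$
for all $m$. So there is a set $\cX_0$ of full $\mu$-measure such that
\[
\int P^m(x,dy)\,|f(y)-f(x)|^2=0\qquad\text{for all }x\in\cX_0,\ m\ge1.
\]
Given $x\in\cX_0$, choose $j$ with $P^j(x,C)>0$. Since
$P^{j+\ell}(x,\cdot)\ge P^j(x,C)\,\nu$, we get $f(y)=f(x)$ for $\nu$-almost
every $y$. As $\nu$ is non-zero and does not depend on $x$, the value $f(x)$ is
the same for all $x\in\cX_0$.
\end{proof}

\section{Stability of Temporal Difference Policy Evaluation}
\label{sec:TD}

Fix $\lambda\in[0,1)$ and features $\phi_1,\ldots,\phi_n\in L^2(\mu)$. The mean
dynamics of average-cost $\mathrm{TD}(\lambda)$ are governed by the matrix
\[
A_{ij}=\langle\phi_i,(P^{(\lambda)}-I)\phi_j\rangle,\qquad
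P^{(\lambda)}=(1-\lambda)\sum_{k=0}^\infty\lambda^kP^{k+1};
\]
see \cite{tvr}. They are stable when $A$ is Hurwitz, meaning that its spectrum
lies in the open left half-plane. Let $\gamma$ be the least eigenvalue of the
covariance matrix
$\Sigma_{ij}=\langle\phi_i,\phi_j\rangle-\overline{(\mu\phi_i)}(\mu\phi_j)$.

The next statement combines Propositions 3.1 and 3.2 of \cite{lamperski}. The
reduction to the Dirichlet form is the same as there. The saving is in the
irreducible case, which Lemma~\ref{lem:constant} now settles.

\begin{proposition}
\label{prop:TD}
The following statements hold.
\begin{enumerate}
\item $\frac12(A+A^\star)\preceq-(1-\lambda)\gap(P)\gamma I$. Hence every
eigenvalue of $A$ has real part at most $-(1-\lambda)\gap(P)\gamma$.
\item Suppose that $\ones,\phi_1,\ldots,\phi_n$ are linearly independent in
$L^2(\mu)$. Then $\gamma>0$. If, in addition, $P$ is irreducible or $\gap(P)>0$,
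then $A+A^\star\prec0$ and $A$ is Hurwitz.
\end{enumerate}
\end{proposition}

\begin{proof}
For $v\in\bbC^n$, put $w=\sum_iv_i\phi_i$, so that
$\var(w)=v^\star\Sigma v\ge\gamma\|v\|_2^2$. Keeping only the first term of a
non-negative series gives
\[
-\re(v^\star Av)=(1-\lambda)\sum_{k=0}^\infty\lambda^k\cE_{P^{k+1}}(w,w)
\ge(1-\lambda)\cE_P(w,w)\ge(1-\lambda)\gap(P)\gamma\|v\|_2^2.
\]
This is the matrix inequality in item 1. Under the independence hypothesis, $w$
is non-constant whenever $v\ne0$, so $\gamma>0$. For such $v$ we have
$\cE_P(w,w)>0$, either by Lemma~\ref{lem:constant} or because $\gap(P)>0$. Thus
$\re(v^\star Av)<0$. The claims about eigenvalues follow by letting $v$ be an
eigenvector.
\end{proof}

\section{Conditions for Positive Spectral Gaps}
\label{sec:gaps}

We now bound the gap appearing in Proposition~\ref{prop:TD}.
Subsections~\ref{ss:kernel} and \ref{ss:power} draw consequences from the two
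lemmas above, and Subsection~\ref{ss:gauss} treats Gaussian systems.

\subsection{Kernel Conditions}
\label{ss:kernel}

For completeness we include Lemma 4.1 of \cite{lamperski}, which is not used
later. As there, the point is that an integral operator with a square-integrable
kernel is compact.

\begin{lemma}
If $P$ is irreducible and $P(x,dy)=K(x,y)\mu(dy)$ with
$K\in L^2(\mu\otimes\mu)$, then $\gap(P)>0$.
\end{lemma}

\begin{proof}
Otherwise there are unit vectors $f_j\in L^2_0(\mu)$ with
$\re\langle f_j,Pf_j\rangle\to1$. Along a subsequence, $f_j$ converges weakly to
some $f\in L^2_0(\mu)$ with $\|f\|\le1$, and $Pf_j\to Pf$ in norm by
compactness. So $\re\langle f,Pf\rangle=1$. Then $f\ne0$ and
$0\le\cE_P(f,f)=\|f\|^2-1\le0$, contradicting Lemma~\ref{lem:constant}.
\end{proof}

\subsection{Conditions on Powers of the Kernel}
\label{ss:power}

\begin{proposition}
\label{prop:abs}
For every $m\ge1$,
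\[
\gap(P)\ge\frac{1-\|P^m\|_{L^2_0(\mu)}}{m^2}.
\]
If $\absgap(P)>0$, then the right side is positive for some $m$.
\end{proposition}

\begin{proof}
A unit vector $f\in L^2_0(\mu)$ has
$\cE_{P^m}(f,f)=1-\re\langle f,P^mf\rangle\ge1-\|P^m\|_{L^2_0(\mu)}$. Apply
Lemma~\ref{lem:path}. The last claim follows from the spectral radius formula.
\end{proof}

Minorization conditions are handled in the same way.

\begin{lemma}
\label{lem:doeblin}
Let $\nu$ be a probability measure and let $\beta,\delta>0$. If $\mu\le\beta\nu$
and $P^m(x,\cdot)\ge\delta\nu$ for all $x$, then $\gap(P^m)\ge\delta/\beta$ and
$\gap(P)\ge\delta/(\beta m^2)$.
\end{lemma}

\begin{proof}
We have $P^m(x,\cdot)\ge(\delta/\beta)\mu$, so \eqref{eq:dirichlet} gives
\[
\cE_{P^m}(f,f)\ge\frac{\delta}{2\beta}\iint\mu(dx)\mu(dy)|f(x)-f(y)|^2
=\frac{\delta}{\beta}\var(f).
\]
Apply Lemma~\ref{lem:path}.
\end{proof}

Where our bounds read $g/m^2$, those of \cite{lamperski} read
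$1-(1-2^{-m}g)^{1/m}$. Nothing is lost, because
\begin{equation}
\label{eq:better}
g/m^2\ge1-(1-2^{-m}g)^{1/m}\qquad\text{for }0\le g\le2,\ m\ge1.
\end{equation}
For $m=1$ this says that $g\ge g/2$. For $m\ge2$ we have $m+g\le2^m$, and so
\[
(1-g/m^2)^m\le e^{-g/m}\le\frac1{1+g/m}=1-\frac g{m+g}\le1-2^{-m}g.
\]
Thus Lemma~\ref{lem:path} and Proposition~\ref{prop:abs} imply Lemmas 4.3 and
4.4 of \cite{lamperski}. Since $\delta\le1$, Lemma~\ref{lem:doeblin} implies
Proposition 4.1 there (take $\nu=\mu$ and $\beta=1$) and Lemma 4.6 there (the
hypothesis $P^m(x,\cdot)\le\beta\nu$ integrates to $\mu\le\beta\nu$).

\subsection{Linear Gaussian Systems}
\label{ss:gauss}

Let $P$ be the kernel on $\bbR^n$ of the recursion
\[
\bx_{k+1}=F\bx_k+G\bv_k,
\]
where the $\bv_k$ are independent standard Gaussian vectors. Assume that
$\rho(F)<1$ and that $(F,G)$ is controllable. Set
\[
W_m=\sum_{j=0}^{m-1}F^jGG^\top(F^j)^\top,\qquad S=\lim_{m\to\infty}W_m.
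\]
Controllability says that $W_n\succ0$, so $W_m\succ0$ for $m\ge n$ and
$S\succ0$. The laws $P^m(x,\cdot)=\mathcal N(F^mx,W_m)$ converge to
$\mu=\mathcal N(0,S)$, which is the unique invariant distribution.

Put $\tilde F=S^{-1/2}FS^{1/2}$ and $\tilde G=S^{-1/2}G$. Splitting the series
for $S$ gives $S=W_m+F^mS(F^m)^\top$, that is,
\begin{equation}
\label{eq:lyap}
I=S^{-1/2}W_mS^{-1/2}+\tilde F^m(\tilde F^m)^\top.
\end{equation}
So $\|\tilde F^m\|_2\le1$ for all $m\ge1$, and the inequality is strict when
$W_m\succ0$.

The change of variables $x\mapsto S^{-1/2}x$ replaces $P$ by a unitarily
equivalent Markov operator. We work in the new variables, where the system
matrices are $(\tilde F,\tilde G)$ and $\mu=\mathcal N(0,I)$. Write
$T=\tilde F^\top$, which has the same eigenvalues as $F$. Let $\cD$ be the linear
span of the functions
\[
e_u(x)=\exp\left(iu^\top x+\tfrac12\|u\|_2^2\right),\qquad u\in\bbR^n.
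\]
If $h\in L^2(\mu)$ is orthogonal to $\cD$, then the finite measure $h\,d\mu$ has
zero Fourier transform, so $h=0$. Thus $\cD$ is dense. The $e_u$ are multiples
of distinct characters, hence linearly independent. We can therefore define
linear maps $M_k:\cD\to\bbC^{n^k}$, for $k\ge0$, by $M_ke_u=u^{\otimes k}$.
Since $\mu e_u=1$, we have $M_0f=\mu f$.

\begin{lemma}
\label{lem:decay}
The space $\cD$ is invariant under $P$, and $M_kP=T^{\otimes k}M_k$ on $\cD$.
If $d\ge1$ and $f\in\cD$ satisfies $M_kf=0$ for all $k<d$, then
\begin{equation}
\label{eq:decay}
\|P^Nf\|\le\|T^N\|_2^{\,d}\,\|f\|\qquad\text{for all }N\ge1.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:lyap} with $m=1$, we have
$\|u\|_2^2-\|\tilde G^\top u\|_2^2=\|Tu\|_2^2$. The formula for the Gaussian
characteristic function then gives
\begin{align*}
Pe_u(x)&=\exp\left(iu^\top\tilde Fx-\tfrac12\|\tilde G^\top u\|_2^2
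+\tfrac12\|u\|_2^2\right)=e_{Tu}(x),\\
\langle e_u,e_v\rangle&=\exp\left(\tfrac12\|u\|_2^2+\tfrac12\|v\|_2^2
-\tfrac12\|u-v\|_2^2\right)=e^{u^\top v}
=\sum_{k=0}^\infty\frac{(u^{\otimes k})^\top v^{\otimes k}}{k!}.
\end{align*}
The first line proves the first sentence of the lemma. The second shows, by
sesquilinearity, that $\|f\|^2=\sum_{k\ge0}\|M_kf\|_2^2/k!$ for all $f\in\cD$.
If $M_kf=0$ for $k<d$, it follows that
\[
\|P^Nf\|^2=\sum_{k\ge d}\frac{\|(T^N)^{\otimes k}M_kf\|_2^2}{k!}
\le\sum_{k\ge d}\|T^N\|_2^{2k}\,\frac{\|M_kf\|_2^2}{k!}
\le\|T^N\|_2^{2d}\,\|f\|^2,
\]
where the last step uses $\|T^N\|_2\le1$.
\end{proof}

The case $d=1$ of \eqref{eq:decay} is a multivariate form of Gebelein's
inequality \cite{gebelein}, and it bounds the Dirichlet gap. Large values of $d$
locate the spectrum.

\begin{proposition}
\label{prop:gauss}
Suppose that $\rho(F)<1$ and $(F,G)$ is controllable.
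\begin{enumerate}
\item Every $z\in\spec(P)\setminus\{0,1\}$ is a product of one or more
eigenvalues of $F$, with repetition allowed.
\item $\absgap(P)=1-\rho(F)$.
\item Whenever $W_m\succ0$, and in particular for $m\ge n$,
\[
\gap(P)\ge\frac{1-\|S^{-1/2}F^mS^{1/2}\|_2}{m^2}>0.
\]
\end{enumerate}
\end{proposition}

By \eqref{eq:better}, this contains Proposition 4.2 of \cite{lamperski}.

\begin{proof}
Item 1: Choose $d\ge1$ with $\rho(F)^d<|z|$, and let $p$ be the product of the
characteristic polynomials of $T^{\otimes0},\ldots,T^{\otimes(d-1)}$. For
$f\in\cD$ and $k<d$, the Cayley--Hamilton theorem gives
\[
M_k\,p(P)f=p(T^{\otimes k})M_kf=0.
\]
So \eqref{eq:decay} applies to $p(P)f$. By \eqref{eq:mapping} and the density of
$\cD$,
\[
|z|^N|p(z)|\le\|P^Np(P)\|\le\|T^N\|_2^{\,d}\,\|p(P)\|
\qquad\text{for all }N\ge1.
\]
If $p(z)\ne0$, then taking $N$th roots and letting $N\to\infty$ gives
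$|z|\le\rho(F)^d$, a contradiction. Hence $z$ is an eigenvalue of some
$T^{\otimes k}$, and $k\ge1$ because $z\ne1$. Triangularizing $T$ shows that the
eigenvalues of $T^{\otimes k}$ are products of $k$ eigenvalues of $T$.

Item 3: Since $\ones=e_0\in\cD$, the space $\cD\cap L^2_0(\mu)$ is dense in
$L^2_0(\mu)$. So \eqref{eq:decay} with $d=1$, together with \eqref{eq:lyap},
gives
\begin{equation}
\label{eq:contract}
\|P^m\|_{L^2_0(\mu)}\le\|\tilde F^m\|_2<1.
\end{equation}
Apply Proposition~\ref{prop:abs}.

Item 2: The operator $P$ is the direct sum of its restrictions to the constants
and to $L^2_0(\mu)$, so $\spec(P|L^2_0(\mu))\subset\spec(P)$. By
\eqref{eq:contract}, the smaller set does not contain $1$. By item 1, it
therefore lies in the disc $|z|\le\rho(F)$. Conversely, take
$a\in\bbC^n\setminus\{0\}$ with $Ta=\zeta a$ and $|\zeta|=\rho(F)$. Then
$f(x)=a^\top x$ is a non-zero element of $L^2_0(\mu)$ with $Pf=\zeta f$.
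\end{proof}

\section{A $V$-Uniformly Geometrically Ergodic Countdown Chain with Zero Gap}
\label{sec:noGap}

Given a function $V\ge1$, the kernel $P$ is \emph{$V$-uniformly geometrically
ergodic} if there are $c<\infty$ and $r\in(0,1)$ such that
$|P^Nf(x)-\mu f|\le c\,r^NV(x)$ for all $x$, all $N\ge0$, and all $f$ with
$|f|\le V$.

Our example counts down to zero and then restarts from a random perfect square.
It is an instance of the forward recurrence time chain of renewal theory
\cite{mt}. Large restarts are rare, which gives ergodicity. The invariant measure
is flat between consecutive squares, which rules out a gap.

\begin{proposition}
\label{prop:noGap}
On $\cX=\{0,1,2,\ldots\}$, with $V(x)=2^x$, some irreducible, aperiodic,
$V$-uniformly geometrically ergodic kernel satisfies $V\in L^2(\mu)$ and
$\gap(P)=\absgap(P)=0$.
\end{proposition}

\begin{proof}
Let $p$ be the probability distribution with mass $8^{-y}$ at each positive
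square $y$ and its remaining mass at $0$. Define
\[
P(0,y)=p(y),\qquad P(x,x-1)=1\quad\text{for }x\ge1.
\]
All states communicate and $P(0,0)>0$. The tails $q(x)=\sum_{y\ge x}p(y)$ satisfy
$q(0)=1$ and $0<q(x)\le\frac87\,8^{-x}$, so $Z=\sum_xq(x)$ lies in $[1,2]$. Since
$q(x)=q(x+1)+q(0)p(x)$, the distribution $\mu=q/Z$ is invariant. The same bounds
give $\mu(0)\ge\frac12$, $\mu V\le2$ and $V\in L^2(\mu)$.

We first show that the gaps vanish. The block $B=\{k^2+1,\ldots,(k+1)^2\}$
consists of $2k+1$ states of equal mass, and the chain can leave it only from
$k^2+1$. Therefore
\[
\cE_P(\ones_B,\ones_B)=\sum_{x\in B}\mu(x)P(x,\cX\setminus B)
=\frac{\mu(B)}{2k+1},
\qquad
\var(\ones_B)=\mu(B)(1-\mu(B))\ge\frac{\mu(B)}2.
\]
So $\gap(P)\le2/(2k+1)$ for every $k\ge1$. Hence $\gap(P)=0$, and
$\absgap(P)=0$ by Proposition~\ref{prop:abs}.

It remains to prove ergodicity. We have $PV(x)=\frac12V(x)$ for $x\ge1$, and
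$PV(0)\le1+\sum_{y\ge1}4^{-y}\le\frac12V(0)+1$. If $x\ne y$, then at most one of
them is $0$ and $V(x)+V(y)\ge3$, so
\begin{equation}
\label{eq:pair}
PV(x)+PV(y)\le\tfrac12\bigl(V(x)+V(y)\bigr)+1\le\tfrac56\bigl(V(x)+V(y)\bigr).
\end{equation}
Let $|f|\le V$. We claim that, for all $N\ge0$ and all $x,y$,
\begin{equation}
\label{eq:osc}
|P^Nf(x)-P^Nf(y)|\le(5/6)^N\bigl(V(x)+V(y)\bigr).
\end{equation}
This is clear if $N=0$ or $x=y$. If it holds at $N$, then for $x\ne y$,
\begin{align*}
|P^{N+1}f(x)-P^{N+1}f(y)|
&\le\sum_{x',y'}P(x,x')P(y,y')\,|P^Nf(x')-P^Nf(y')|\\
&\le(5/6)^N\bigl(PV(x)+PV(y)\bigr),
\end{align*}
and \eqref{eq:pair} completes the induction. Averaging \eqref{eq:osc} over $y$
with respect to $\mu$ gives
\[
|P^Nf(x)-\mu f|\le(5/6)^N\bigl(V(x)+2\bigr)\le3\,(5/6)^NV(x).\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The main results of \cite{lamperski} follow from three short arguments: a
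telescoping sum along the stationary chain, an annihilating polynomial applied
to Gaussian exponentials, and a countdown chain with sparse restarts. These
arguments also reduce the cost of passing from $P^m$ to $P$ to a factor of
$m^2$. Through Proposition~\ref{prop:TD}, the improvement carries over to the
stability margins for temporal difference learning.

\end{document}
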